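\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf Causal Network Discovery from Interventional Data with Unknown Measurement Links under Diffuse Co-expression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that learn a latent gene network from perturbation screens usually specify how expression is turned into counts. If this response curve is wrong, indirect effects appear as direct edges. We show that the curve can instead be learned from control cells. We study a confounded linear directed acyclic graph (DAG) on $p$ genes, with one mean-shift intervention per gene. Each gene is seen only through a binary call with an unknown monotone link. Our key assumption is that each gene is diffusely co-expressed with a given panel of $q$ genes. The panel has a latent covariance with bounded spectrum, and shares with the gene only independent sources that are Gaussian or individually small. The noise is otherwise arbitrary. We prove that exponentially reweighting control cells by a panel score reproduces a mean shift of the gene, with error $O(q^{-1/2})$. Under smoothness, signal-strength and coefficient-norm conditions, this gives an entrywise error of order $\sqrt{\log p/n}+q^{-1/2}$ for the scale-normalized causal coefficients. Here $n$ is the smallest number of cells in an environment, and of order $q+\log p$ control cells are also required. The rate is minimax optimal when genes outside the network are recorded in control cells only. For $q\gtrsim n/\log p$ it matches the lower bound for known links. With Gaussian expression and two suitably informative calls per gene, coefficient shifts and hard interventions are also covered, at a slower polynomial rate.
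\end{abstract}

\section{Introduction}

Perturb-seq experiments perturb one gene at a time and record the response of many genes in single cells \citep{replogle}. A response shows that one gene lies upstream of another. Deciding whether the effect is direct is harder, because hidden cell states confound the genes and expression is measured with noise.

\citet{zhangli} addressed both difficulties for a latent linear Gaussian DAG observed through Poisson counts with a logarithmic link. They showed that the shifts in latent means determine the graph, whatever the confounding. They also noted that any gene-wise measurement model would serve if these shifts could be identified under it, and left such extensions open.

The choice of measurement model affects the graph itself. Let $D_{jm}$ be the latent shift of gene $j$ when gene $m$ is perturbed. Along a chain $1\to2\to3$, the edge $1\to3$ is absent exactly when $D_{31}/D_{32}=D_{21}/D_{22}$. The experiment reports $G_3(D_{3m})$, where $G_3$ is the response curve of gene 3. This curve depends on saturation, dropout and the law of the biological noise. Inverting the wrong curve generally breaks the equality and creates a false edge at any sample size. A titration of each gene at known doses would reveal its curve, but a screen supplies one dose of unknown size.

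We show that control cells can supply the titration. Suppose that a gene is weakly correlated with many others, and give each control cell the weight $e^{\theta S}$, where $S$ is a signed sum of the calls of those other genes. The latent distribution of the gene is then translated, almost without change of shape, by an amount proportional to $\theta$. Varying $\theta$ traces the response curve on a linear dose scale. The unit of that scale is unknown, but it cancels from the ratios that determine the graph.

\paragraph{Our contribution}
The results concern identification, computation and statistical accuracy. All of them require the co-expression condition in Assumption~\ref{as:panel}, which \citet{zhangli} do not need.

For identification, we prove that reweighting by a panel of $q$ genes reproduces a mean shift up to $O(q^{-1/2})$. Under mean-shift interventions and regularity conditions, binary calls therefore determine the normalized causal coefficients to this accuracy. Neither a Poisson model, a specified link nor Gaussian expression is used. The order $q^{-1/2}$ is exact when genes outside the network are recorded in control cells only.

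For computation, we give an estimator that, for given panels, uses weighted averages, one-dimensional searches and linear programs. The links of the panel genes are never estimated.

For accuracy, we prove the rate $\sqrt{\log p/n}+q^{-1/2}$ given enough control cells, a matching lower bound in the same sampling scheme, and exact graph recovery under a beta-min condition. In the Gaussian model, with further conditions on the links, we also treat general one-sparse mechanism shifts and show that the panels need not be known.

\paragraph{Related Work}
Most work on latent causal graphs fixes the form of the measurement process. \citet{saeed} assume known maps from observed moments to latent moments. \citet{reclaim} use interventions to estimate noise variances in additive Gaussian and linear measurement systems. \citet{clip} use specified measurement models, such as thresholded Gaussian variables. \citet{pabm} avoid parametric structural equations, but their identification result concerns the graph among observed variables and uses recorded proxies.

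Nonparametric approaches to unknown measurement processes typically require injective operators \citep{hu} or noiseless invertible distortions \citep{lyu}. A binary call meets neither requirement. The closest results for binary data concern item response curves in long tests \citep{douglas,he}; see also \citet{cui} on the failure of exact identification with flexible latent distributions. In a long test the items determine a common trait, and the scale of that trait is fixed by choosing its distribution. Our panels need not determine any latent variable, and the scale comes from the additivity of small effects.

Technically, the closest work is on single-index models with unknown links \citep{liduan,hallli}. In particular, \citet{bellec} and \citet{sawaya} exploit an estimated index that behaves like the true index plus Gaussian noise, and the latter use it to estimate the link. Their covariates are observed directly, whereas ours pass through unknown noisy links. The correspondence between tilting and shifting is classical for Gaussian limits, as in Le Cam's third lemma \citep{vdv}. Our proof applies Stein's method under a tilted law, as \citet{chatterjee} did for spin glasses. The inversion of mean contrasts is due to \citet{zhangli}, and the sparse inversion step follows \citet{clime}.

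\paragraph{Organization}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:id} the identification results. Section~\ref{sec:est} describes the estimator, Section~\ref{sec:theory} its guarantees, and Section~\ref{sec:disc} its limits. All proofs are in the Supplementary Materials.

\section{Statistical Model for Perturbation Data with Unknown Links}\label{sec:model}

Write $[p]=\{1,\ldots,p\}$, with $p\ge3$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_2$ is the spectral norm. The largest absolute column and row sums are $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_\infty}$. Throughout, $N$ is a standard normal variable with distribution function $\Phi$, and $\Lambda\ge1$ is a fixed constant. Constants $C,C_0,C_1,\ldots$ depend only on $\Lambda$, and $C$ may change from line to line.

Environment $0$ is the control, and environment $m\in[p]$ targets gene $m$. The latent expression of the $p$ network genes satisfies
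\begin{equation}\label{eq:scm}
Z^{(0)}=AZ^{(0)}+\varepsilon,\qquad Z^{(m)}=AZ^{(m)}+\gamma_me_m+\varepsilon .
\end{equation}
The graph $\mathcal G(A)$, with an edge $k\to j$ when $A_{jk}\ne0$, is acyclic. The strengths $\gamma_m\neq0$ are unknown. The noise $\varepsilon$ has the same unknown law in all environments, and its coordinates may be dependent. We drop the superscript in the control environment. With $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_p)$, intervention $m$ translates $Z_j$ by $D_{jm}$, where
\begin{equation}\label{eq:D}
D=(I-A)^{-1}\Gamma,\qquad D_{jj}=\gamma_j .
\end{equation}

The experiment may also measure \emph{reference genes}, which lie outside the network and are never targeted. Each measured gene $k$ yields a call $Y_k\in\{0,1\}$, such as the indicator of a nonzero count. Given the latent variables, the calls are independent and
\begin{equation}\label{eq:link}
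P(Y_k=1\mid Z)=g_k(Z_k).
\end{equation}
The links $g_k$ are unknown, gene-specific and shared across environments. Observed covariates such as batch and depth are held fixed, for instance by thinning the cells of one batch to a common depth. The data are the calls of all measured genes in $n_0$ control cells, and the calls of the network genes in $n_m$ cells from each environment $m\in[p]$. Cells are independent.

The detection rate of gene $j$ in environment $m$ is $G_j(D_{jm})$, where
\[
G_j(t)=\E g_j(Z_j+t)
\]
is its \emph{response curve}.

\begin{assumption}[\textbf{Links}]\label{as:link}
For each $j\in[p]$, the link $g_j$ is nondecreasing and $\Lambda$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Intervention Strength}]\label{as:strength}
For all $j,m\in[p]$, we have $|D_{jm}|\le\Lambda$, $|\gamma_j|\ge1/\Lambda$, and $|G_j(D_{jm}+u)-G_j(D_{jm})|\ge|u|/\Lambda$ whenever $|u|\le1$.
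\end{assumption}

The last condition says that no intervention drives a gene into a range where its detection rate stops responding.

A change in the units of $Z_j$ can be absorbed into $g_j$, so $A$ is identifiable at most up to diagonal rescaling. We measure each gene in units of its own perturbation and define
\begin{equation}\label{eq:target}
A^\circ=\Gamma^{-1}A\Gamma,\qquad B^\circ=(I-A^\circ)^{-1},\qquad\text{so that}\quad B^\circ_{jm}=D_{jm}/D_{jj}.
\end{equation}
The matrix $A^\circ$ has the same graph as $A$. It also has the same signs if all interventions are knockdowns.

\section{Identification of the DAG Under Unknown Links and Confounders}\label{sec:id}

By \eqref{eq:target}, it suffices to find each row of $D$ up to a scalar. It is therefore enough to learn the function $\theta\mapsto G_j(c\theta)$ for some $c\neq0$, which need not be known. The following condition makes this possible.

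\begin{assumption}[\textbf{Diffuse Co-expression}]\label{as:panel}
Each $j\in[p]$ has a given panel $\cP=\cP_j$ of $q$ measured genes other than $j$, with the following properties in the control environment.
\begin{enumerate}
\item[(i)] There is a representation, which may depend on $j$,
\[
Z_j=U+b^\top\xi,\qquad Z_{\cP}=\mu+M\xi,\qquad \|b\|_2\le\Lambda,\quad\|M\|_2\le\Lambda .
\]
Here $U$ and the finitely many sources $\xi_i$ are independent, and the law of $U$ is arbitrary. Each $\xi_i$ has mean zero and variance one. It is either Gaussian, or satisfies $|\xi_i|\le\Lambda$ and $|b_i|\le\Lambda/\sqrt q$.
\item[(ii)] For $k\in\cP$, the first four derivatives of $g_k$ are bounded by $\Lambda$.
\item[(iii)] $\sum_{k\in\cP}|\Cov(Y_j,Y_k)|\ge\sqrt q/\Lambda$.
\end{enumerate}
\end{assumption}

Part (iii) asks for covariances of average size $q^{-1/2}$, so no individual panel gene has to be informative. The quantities $b$, $M$, $\mu$ and all the laws are unknown. The term $U$ collects everything that does not reach the panel, including strong or heavy-tailed confounders within the network. Noise private to a panel gene can be absorbed into its link.

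\begin{remark}[Special cases]\label{rem:cases}
The basic non-Gaussian example has $q$ independent bounded factors. Each has an effect of order $q^{-1/2}$ on gene $j$ and an effect of order one on its own reference gene.

If $(Z_j,Z_\cP)$ is Gaussian with covariance eigenvalues in $[1/\Lambda,\Lambda]$, then (i) is automatic. The smoothness conditions in (ii) and Assumption~\ref{as:link} can also be dropped. Indeed, moving independent $\mathcal N(0,1/(2\Lambda))$ noise from each coordinate into its link makes every measurable link smooth, and changes neither the law of the calls nor $G_j$. Only (iii) then remains of Assumption~\ref{as:panel}.

The spectral bound applies to the panel alone. Pervasive Gaussian confounders, as in the simulations of \citet{zhangli}, are allowed. In that case a natural panel consists of genes whose loadings are of order $q^{-1/2}$.
\end{remark}

For a sign vector $s\in\{-1,1\}^{\cP}$, define
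\begin{equation}\label{eq:H}
S=\frac1{\sqrt q}\sum_{k\in\cP}s_kY_k,\qquad H_j(\theta)=\frac{\E[Y_je^{\theta S}]}{\E[e^{\theta S}]},\qquad c=\Cov(S,b^\top\xi).
\end{equation}
The function $H_j$ depends only on the law of the calls in control cells.

\begin{theorem}[\textbf{Reweighting Reproduces a Mean Shift}]\label{thm:tilt}
Under Assumptions~\ref{as:link} and~\ref{as:panel}, the following hold for every sign vector.
\begin{enumerate}
\item[(a)] For every bounded $1$-Lipschitz function $h$ and every $|\theta|\le\sqrt q$,
\[
\left|\frac{\E[h(Z_j)e^{\theta S}]}{\E[e^{\theta S}]}-\E h(Z_j+c\theta)\right|\le\frac{Ce^{C\theta^2}}{\sqrt q}.
\]
In particular, $|H_j(\theta)-G_j(c\theta)|\le Ce^{C\theta^2}/\sqrt q$.
\item[(b)] If $q\ge C$ and $\Cov(S,Y_j)\ge1/(2\Lambda)$, then $c\ge1/(4\Lambda^2)$.
\end{enumerate}
\end{theorem}

Neither $Z_j$ nor $S$ has to be close to Gaussian. The proof shows that the sensitivity of the log-weight to the shared component $b^\top\xi$ is nearly the same in every cell. The unknown slopes of the $q$ panel links average out into the single number $c$.

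\begin{theorem}[\textbf{Identification}]\label{thm:id}
Let two models of the form \eqref{eq:scm}--\eqref{eq:link} satisfy Assumptions~\ref{as:link}, \ref{as:strength} and~\ref{as:panel} with the same panels. Suppose that they give the same law to the control calls, and the same detection rate to every network gene in every environment. Then their matrices in \eqref{eq:target} satisfy $\|B^\circ-\widetilde B^\circ\|_{\max}\le C/\sqrt q$. If also
\begin{equation}\label{eq:R}
\max\{\|I-A^\circ\|_{L_1},\|I-A^\circ\|_{L_\infty}\}\le R
\end{equation}
in both models, then $\|A^\circ-\widetilde A^\circ\|_{\max}\le CR^2/\sqrt q$.
\end{theorem}

Thus the graph is identified among models whose nonzero coefficients exceed $CR^2/\sqrt q$ in absolute value. Cancellation between causal paths is allowed. The next result shows that weaker edges can be undetectable.

\begin{proposition}[\textbf{Worst-case resolution}]\label{prop:floor}
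There are absolute constants $\Lambda_0$ and $q_0$ such that the following holds for $\Lambda\ge\Lambda_0$, $q\ge q_0$ and $R\ge4$. Two models satisfy the conditions of Theorem~\ref{thm:id} and give exactly the same law to all the data of Section~\ref{sec:model}, yet $A^\circ_{31}=0$ in one and $|A^\circ_{31}|\ge1/(7\sqrt q)$ in the other.
\end{proposition}

\section{Estimation of the Response Curves and the Causal Matrix}\label{sec:est}

Algorithm~\ref{alg} is the sample version of Theorem~\ref{thm:tilt}. Half of the control cells choose the signs, and the other half estimate the curve. Part (a) of the theorem holds for all sign vectors, so the signs need only be accurate enough to keep $c$ away from zero. A median over blocks handles the heavy tails of the weights \citep{lugosi}. Perturbed cells enter only through their detection rates $\bar Y_j^{(m)}$.

\begin{algorithm}[ht]
\caption{Causal discovery by reweighting control cells}\label{alg}
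\textbf{Input:} calls, panels $\cP_j$, range $T$, regularization level $\lambda$, threshold $\tau$.
\begin{enumerate}
\item \textbf{Panel scores.} For each $j$ and $k\in\cP_j$, let $s_k$ be the sign of the sample covariance of $Y_j$ and $Y_k$ in the first half of the controls, with ties set to $1$. Form $S$ as in \eqref{eq:H}.
\item \textbf{Response curves.} Divide the second half into $2\lceil12\log p\rceil+1$ blocks of nearly equal size. Let $\widehat H_j(\theta)$ be the median over blocks of $\sum_iY_{ij}e^{\theta S_i}/\sum_ie^{\theta S_i}$, where $i$ runs over the cells of a block.
\item \textbf{Recovery of $B^\circ$.} Let $\widehat\theta_{jm}$ minimize $|\widehat H_j(\theta)-\bar Y_j^{(m)}|$ over $|\theta|\le T$. Set $\widehat B_{jm}=\widehat\theta_{jm}/\widehat\theta_{jj}$, or zero if the denominator vanishes.
\item \textbf{Inversion.} Let row $j$ of $\widehat\Omega$ minimize $\|w\|_1$ subject to $\|w^\top\widehat B-e_j^\top\|_{\max}\le\lambda$.
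\end{enumerate}
\textbf{Output:} $\widehat A=I-\widehat\Omega$, and the graph $\widehat{\mathcal G}$ with an edge $k\to j$ when $k\ne j$ and $|\widehat A_{jk}|>\tau$.
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

Put $n=\min_{0\le m\le p}n_m$ and
\[
r_n=\sqrt{\frac{\log p}{n}}+\frac1{\sqrt q}.
\]

\begin{assumption}[\textbf{Sample Sizes}]\label{as:n}
For a sufficiently large $C_0$, we have $n_0\ge C_0(q+\log p)$ and $r_n\le1/C_0$.
\end{assumption}

Only the control sample has to grow with the panel. Let $c_j$ be the constant in \eqref{eq:H} for the signs chosen in Step 1.

\begin{lemma}\label{lem:curve}
Suppose Assumptions~\ref{as:link}, \ref{as:panel} and~\ref{as:n} hold, and fix $T\in[1,\sqrt q]$. With probability at least $1-1/p$, for all $j,m\in[p]$,
\[
c_j\ge\frac1{4\Lambda^2},\qquad \sup_{|\theta|\le T}|\widehat H_j(\theta)-G_j(c_j\theta)|\le Ce^{CT^2}r_n,\qquad|\bar Y_j^{(m)}-\E\bar Y_j^{(m)}|\le2r_n .
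\]
\end{lemma}

\begin{theorem}[\textbf{Estimation and Graph Recovery}]\label{thm:est}
Suppose that model \eqref{eq:scm}--\eqref{eq:link}, Assumptions~\ref{as:link}, \ref{as:strength}, \ref{as:panel} and~\ref{as:n}, and the bound \eqref{eq:R} hold. There is a constant $C_1$ such that, with $T=4\Lambda^3$ and $\lambda=C_1Rr_n$,
\[
\|\widehat B-B^\circ\|_{\max}\le C_1r_n,\qquad\|\widehat A-A^\circ\|_{\max}\le2C_1R^2\left(\sqrt{\frac{\log p}{n}}+\frac1{\sqrt q}\right)
\]
with probability at least $1-1/p$. If $\tau=2C_1R^2r_n$ and every nonzero entry of $A^\circ$ exceeds $2\tau$ in absolute value, then $\widehat{\mathcal G}=\mathcal G(A)$ on the same event.
\end{theorem}

When $q\gtrsim n/\log p$, the dependence on $n$ and $p$ is the one that \citet{zhangli} obtain from full counts under a correctly specified Poisson--lognormal model. For fixed $\Lambda$ and $R$, the rate cannot be improved.

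\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
Let $\Lambda\ge\Lambda_0$, $q\ge q_0$ and $R\ge4$. Let $n_1=\cdots=n_p=n\ge\log p$, with any $n_0\ge n$. There is an absolute constant $c_*>0$ such that every estimator based on the data of Section~\ref{sec:model} satisfies
\[
\sup P\big(\|\widehat A-A^\circ\|_{\max}\ge c_*r_n\big)\ge\tfrac14 .
\]
The supremum is over models satisfying Assumptions~\ref{as:link}, \ref{as:strength} and~\ref{as:panel} and \eqref{eq:R}. With $r_n$ replaced by $\sqrt{\log p/n}$, the bound holds even if the links and the control law of $Z$ are known.
\end{theorem}

We next allow the one-sparse mechanism shifts of \citet{zhangli}. Intervention $m$ may now change the intercept and the existing incoming coefficients of gene $m$. The noise is Gaussian, with a covariance that may vary across environments. The mean equations of the other genes are unchanged, so $(I-A)(\E Z^{(m)}-\E Z)=\gamma_me_m$ for some $\gamma_m$. Hence the mean contrasts still satisfy \eqref{eq:D}.

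Variances can now change as well, so we use two calls per network gene, such as the indicators that its count exceeds two cutoffs. Calls of different genes remain conditionally independent. For $g:\mathbb R\to[0,1]^2$, put
\[
Q_g(t,v)=\E g(t+\sqrt vN),\qquad\Theta=[-\Lambda,\Lambda]\times[1/\Lambda,\Lambda].
\]
Let $\mathcal L$ be the set of $g$ whose coordinates are nondecreasing and $\Lambda$-Lipschitz, and for which
\begin{equation}\label{eq:oracle}
\|Q_g(t,v)-Q_g(t',v')\|_{\max}\ge|t-t'|/\Lambda\qquad\text{on }\Theta .
\end{equation}
Condition \eqref{eq:oracle} says that the mean could be recovered stably if the link were known. Two distinct probit thresholds are an example, with a constant depending on the parameter range; the proof allows any fixed positive constant in place of $1/\Lambda$ in \eqref{eq:oracle}.

\begin{assumption}[\textbf{Gaussian Mechanism Shifts}]\label{as:gauss}
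Each network gene is scaled so that $Z_j\sim\mathcal N(0,1)$. In environment $m$ it has law $\mathcal N(D_{jm},v_{jm})$, where $D$ satisfies \eqref{eq:D}, $(D_{jm},v_{jm})\in\Theta$ and $|\gamma_j|\ge1/\Lambda$. Its pair of links belongs to $\mathcal L$.
\end{assumption}

Run Step 1 with the first call and Step 2 with both. Replace Step 3 by minimizing, to within $r_n$,
\begin{equation}\label{eq:fit}
\sup_{|\theta|\le T}\|\widehat H_j(\theta)-Q_{\tilde g}(\tilde c\theta,1)\|_{\max}+\max_m\|\bar Y_j^{(m)}-Q_{\tilde g}(\tilde t_m,\tilde v_m)\|_{\max}
\end{equation}
over $\tilde g\in\mathcal L$, $\tilde c\ge1/(4\Lambda^2)$ and $(\tilde t_m,\tilde v_m)\in\Theta$ with $|\tilde t_j|\ge1/\Lambda$. Set $\widehat B_{jm}=\tilde t_m/\tilde t_j$.

\begin{theorem}[\textbf{General Mechanism Shifts}]\label{thm:gauss}
Suppose Assumptions~\ref{as:n} and~\ref{as:gauss} hold, and Assumption~\ref{as:panel} holds for the first calls. There are $\alpha,c_0>0$, depending only on $\Lambda$, such that $T=c_0\sqrt{\log(1/r_n)}$ gives $\|\widehat B-B^\circ\|_{\max}\le C_2r_n^\alpha$ with probability at least $1-2/p$. Under \eqref{eq:R}, the conclusions of Theorem~\ref{thm:est} about $\widehat A$ and $\widehat{\mathcal G}$ hold on this event, with $C_1r_n$ replaced by $C_2r_n^\alpha$ throughout.
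\end{theorem}

Finally, in the Gaussian model a panel can be certified from the calls themselves.

\begin{proposition}[\textbf{Unknown Panels}]\label{prop:panel}
Suppose that all $\bar p$ measured genes are jointly Gaussian in control cells, with variances at most $\Lambda^2$. Suppose that every link satisfies Assumption~\ref{as:panel}(ii) and $|\E g_k'(Z_k)|\ge1/\Lambda$. Let $\widehat\Sigma$ be the sample covariance of the calls in a separate sample of at least $Cq^2\log\bar p$ control cells. Accept a set $\cP\not\ni j$ of size $q$ for gene $j$ if
\[
\|\widehat\Sigma_{\cP\cP}\|_2\le C_3,\qquad\sum_{k\in\cP}|\widehat\Sigma_{jk}|\ge\sqrt q/(2\Lambda).
\]
For a suitable $C_3$, with probability at least $1-1/\bar p$, every panel satisfying Assumption~\ref{as:panel} is accepted, and every accepted set satisfies that assumption with $\Lambda$ replaced by a constant depending only on $\Lambda$.
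\end{proposition}

\section{Discussion}\label{sec:disc}

Separating direct from indirect effects in a linear network requires the scale on which effects add. We have shown that diffuse co-expression reveals this scale from binary data, with an error of order $q^{-1/2}$. The confounders that produce this co-expression do not bias the result, because the causal information still comes from the interventions alone.

Several limits remain. The theory excludes a strong non-Gaussian factor shared by a gene and its panel. Proposition~\ref{prop:floor} does not rule out a smaller error when reference genes are also recorded in perturbed cells and are known to be unaffected. The exponent in Theorem~\ref{thm:gauss} is not claimed to be optimal, and we give no efficient algorithm for \eqref{eq:fit} or for the search over panels. The constants grow quickly with the size of the shifts relative to the strength of co-expression. We report no simulations or data analysis, so performance at realistic signal strengths remains to be assessed.

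\appendix
\section{Supplementary Materials: Proofs}

Throughout, $\delta=q^{-1/2}$. When gene $j$ is fixed, we write $M=(m_{ki})$, $V=b^\top\xi$ and $\sigma=\|b\|_2$. The symbol $\partial_i$ denotes differentiation in $\xi_i$.

\subsection{Preliminaries}

Besides the Hoeffding, Efron--Stein and Fano inequalities, we use three published facts.
\begin{enumerate}
\item[(F1)] Let $F$ be a function of independent variables, and let $F_i$ be its infimum over the $i$th variable. If $\sum_i(F-F_i)^2\le v$ almost surely, then $P(F-\E F>t)\le e^{-t^2/(2v)}$ for $t>0$ \citep[Theorem 6.7]{blm}.
\item[(F2)] If $\xi\in[-\Lambda,\Lambda]$ has mean zero and variance one, there is a variable $\xi^*\in[-\Lambda,\Lambda]$ with $\E[\xi f(\xi)]=\E f'(\xi^*)$ for all continuously differentiable $f$ \citep{goldstein}.
\item[(F3)] If $h$ is $1$-Lipschitz, then $f'(x)-xf(x)=h(x)-\E h(N)$ has a solution with $|f|\le2$, $|f'|\le1$ and $f'$ $2$-Lipschitz \citep[Lemma 2.4]{cgs}.
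\end{enumerate}

We also use an elementary bound on ratios. If $|x_m-\beta y_m|\le e$ and $|y_m|\le\Lambda$ for all $m$, while $|x_j|\ge1/(2\Lambda)$ and $|y_j|\ge1/\Lambda$, then
\begin{equation}\label{eq:ratio}
\left|\frac{x_m}{x_j}-\frac{y_m}{y_j}\right|=\frac{|(x_m-\beta y_m)y_j-y_m(x_j-\beta y_j)|}{|x_jy_j|}\le4\Lambda^3e .
\end{equation}

\paragraph{Reduction to bounded sources.} Replace each Gaussian source by $K^{-1/2}$ times a sum of $K$ independent random signs, and regard each sign as a source. This leaves $\|M\|_2$ and $\|b\|_2$ unchanged. For large $K$, every source then satisfies
\begin{equation}\label{eq:bounded}
|\xi_i|\le\Lambda,\qquad|b_i|\le\Lambda\delta .
\end{equation}
As $K\to\infty$, the pair $(V,Z_\cP)$ converges in law to the original pair, and $V$ is uniformly integrable. Expectations of bounded continuous functions of the pair, and of $V$ times such functions, therefore converge. The moment bounds in Lemma~\ref{lem:conc} and inequality \eqref{eq:stein} involve only such expectations, so it suffices to prove them under \eqref{eq:bounded}.

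\begin{lemma}\label{lem:conc}
Let $F=\sum_{k\in\cP}h_k(Z_k)$, where $h_k$ is bounded and $|h_k'|,|h_k''|\le a_k$. Then
\[
\E e^{F-\E F}\le e^{C\|a\|_2^2},\qquad\Var F\le C\|a\|_2^2 .
\]
Under \eqref{eq:bounded}, let $d_i$ be the supremum of $|\partial_iF|$ as $\xi_i$ ranges over $[-\Lambda,\Lambda]$ with the other sources fixed. Then $\sum_id_i^2\le C\|a\|_2^2$ for every value of $\xi$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:bounded}. The gradient of $F$ is $M^\top(h_k'(Z_k))_k$, whose norm is at most $\Lambda\|a\|_2$. Since $|\partial_i^2F|\le\sum_ka_km_{ki}^2$,
\[
d_i\le|\partial_iF(\xi)|+2\Lambda\sum_ka_km_{ki}^2 .
\]
The matrix $(m_{ki}^2)$ has row and column sums at most $\Lambda^2$, and hence spectral norm at most $\Lambda^2$. This bounds $\sum_id_i^2$. Changing $\xi_i$ changes $F$ by at most $2\Lambda d_i$. Applying (F1) to $F$ and $-F$ shows that $F-\E F$ is sub-Gaussian with variance proxy $C\|a\|_2^2$, which gives both moment bounds.
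\end{proof}

Hoeffding's lemma conditionally on $Z$, followed by Lemma~\ref{lem:conc}, gives
\begin{equation}\label{eq:subg}
\E\exp\{a^\top(Y_\cP-\E Y_\cP)\}\le e^{C\|a\|_2^2}\qquad(a\in\mathbb R^q).
\end{equation}
In particular, $S-\E S$ is sub-Gaussian with a constant that does not depend on $q$ or the signs.

\subsection{Proof of Theorem~\ref{thm:tilt}}

\emph{Step 1: averaging over the calls.} Define
\[
\psi_k(z)=\log\{1+(e^{\theta\delta s_k}-1)g_k(z)\},\qquad\Psi=\sum_{k\in\cP}\psi_k(Z_k),\qquad W=\frac{e^\Psi}{\E e^\Psi}.
\]
The conditional mean of $e^{\theta S}$ given the latent variables is $e^\Psi$. Since $U$ is independent of $\xi$, the weighted mean in (a) equals $\E[\bar h(V)W]$, where $\bar h(v)=\E h(U+v)$ is $1$-Lipschitz.

As $|\theta|\delta\le1$, the argument of the logarithm lies in $[e^{-1},e]$. The first four derivatives of $\psi_k$ are therefore bounded by $C|\theta|\delta$. The first two derivatives of $\psi_k-\theta\delta s_kg_k$ are bounded by $C\theta^2\delta^2$. Lemma~\ref{lem:conc} and Jensen's inequality give $\E W^2\le e^{C\theta^2}$.

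Steps 2--4 show that, whenever $|f|,|f'|\le1$ and $f'$ is $1$-Lipschitz,
\begin{equation}\label{eq:stein}
\big|\E\big[\{(V-c\theta)f(V)-\sigma^2f'(V)\}W\big]\big|\le C\delta e^{C\theta^2}.
\end{equation}
We may assume \eqref{eq:bounded}. Let $d_i$ be as in Lemma~\ref{lem:conc} for $F=\Psi$, so that $\sum_id_i^2\le C\theta^2$.

\emph{Step 2: integration by parts.} Take variables $\xi_i^*$ as in (F2), independent of each other and of $\xi$. Let $\xi^i$ be $\xi$ with $\xi_i$ replaced by $\xi_i^*$, and let $V^i,W^i$ be the values of $V,W$ at $\xi^i$. Applying (F2) to each source gives
\[
\E[Vf(V)W]=\sum_ib_i\,\E\big[\{b_if'(V^i)+f(V^i)\,\partial_i\Psi(\xi^i)\}W^i\big].
\]
We have $|V^i-V|\le2\Lambda|b_i|$, $|\partial_i\Psi(\xi^i)|\le d_i$, and
\[
|W^i-W|\le(e^{2\Lambda d_i}-1)W\le Ce^{C|\theta|}d_iW .
\]
Replacing $V^i,W^i$ by $V,W$ therefore changes the sum by at most
\[
Ce^{C|\theta|}\,\E\Big[W\sum_i|b_i|(|b_i|+d_i)^2\Big]\le C\delta e^{C\theta^2},
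\]
where we used $|b_i|\le\Lambda\delta$ and $\E W=1$. With $J=\sum_ib_i\,\partial_i\Psi(\xi^i)$, we obtain
\begin{equation}\label{eq:ibp}
\big|\E[Vf(V)W]-\sigma^2\E[f'(V)W]-\E[f(V)JW]\big|\le C\delta e^{C\theta^2}.
\end{equation}

\emph{Step 3: the variance of $J$.} Put $\eta_i=\xi_i^*-\xi_i$ and $\rho=Mb$. Then
\[
J=\sum_ku_k(Z_k;\eta),\qquad u_k(z;\eta)=\sum_ib_im_{ki}\,\psi_k'(z+m_{ki}\eta_i).
\]
For $r=1,2$, compare each $\psi_k^{(r+1)}(z+m_{ki}\eta_i)$ with $\psi_k^{(r+1)}(z)$. This gives
\[
|\partial_z^ru_k|\le C|\theta|\delta\Big(|\rho_k|+\sum_i|b_i|m_{ki}^2\Big)\le C|\theta|\delta(|\rho_k|+\delta)=:a_k .
\]
Since $\|\rho\|_2\le\Lambda^2$ and $q\delta^2=1$, we have $\|a\|_2\le C|\theta|\delta$. With $Z_\cP$ held fixed, we also have
\[
|\partial J/\partial\eta_i|\le C|\theta|\delta\,|b_i|\sum_km_{ki}^2\le C|\theta|\delta\,|b_i| .
\]

Now apply the Efron--Stein inequality to the independent variables $(\xi,\xi^*)$. Resampling $\xi_i^*$ changes only $\eta_i$. Resampling $\xi_i$ can be done in two moves, first changing $Z_\cP$ with $\eta$ fixed and then changing $\eta_i$. By Lemma~\ref{lem:conc} with $h_k=u_k(\cdot\,;\eta)$, the squares of the first moves sum to at most $C\|a\|_2^2$. The squares of the changes through $\eta$ sum to at most $C\theta^2\delta^2\|b\|_2^2$. Hence $\Var J\le C\theta^2\delta^2$.

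\emph{Step 4: the mean of $J$.} By (F2), $\E J=\E[V\Psi]=\Cov(V,\Psi)$. Also $c=\Cov(V,\delta\sum_ks_kg_k(Z_k))$. By Lemma~\ref{lem:conc}, the variance of $\Psi-\theta\delta\sum_ks_kg_k(Z_k)$ is at most $Cq\theta^4\delta^4=C\theta^4\delta^2$. Thus $|\E J-c\theta|\le C\theta^2\delta$. Step 3 and the Cauchy--Schwarz inequality now give
\[
\E[|J-c\theta|\,W]\le C\delta e^{C\theta^2}.
\]
Together with \eqref{eq:ibp}, this proves \eqref{eq:stein}.

\emph{Step 5: part (a).} We first bound $\sigma$ from below. Let $S^*$ be the score whose signs are those of $\Cov(Y_j,Y_k)$, and put $\bar g(v)=\E g_j(U+v)$. Assumption~\ref{as:panel}(iii) and \eqref{eq:subg} give
\[
1/\Lambda\le\Cov(S^*,Y_j)=\Cov(S^*,\bar g(V))\le C\Lambda\sigma .
\]
So $1/C\le\sigma\le\Lambda$. After an affine change of variable, (F3) solves
\[
\sigma^2f'(v)-(v-c\theta)f(v)=\bar h(v)-\E\bar h(c\theta+\sigma N)
\]
with $|f|$, $|f'|$ and the Lipschitz constant of $f'$ at most $C$. By \eqref{eq:stein},
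\[
|\E[\bar h(V)W]-\E\bar h(c\theta+\sigma N)|\le C\delta e^{C\theta^2}.
\]
The same bound with zero tilt, applied to the function $\bar h(\cdot+c\theta)$, gives $|\E\bar h(V+c\theta)-\E\bar h(c\theta+\sigma N)|\le C\delta$. The triangle inequality proves (a). The statement about $H_j$ follows on taking $h=g_j/\Lambda$, because $j\notin\cP$.

\emph{Step 6: part (b).} We have $H_j'(0)=\Cov(S,Y_j)\ge1/(2\Lambda)$, and \eqref{eq:subg} gives $|H_j''|\le C$ on $[0,1]$. Hence some $\theta_0\in(0,1]$, depending only on $\Lambda$, satisfies $H_j(\theta_0)-H_j(0)\ge3\theta_0/(8\Lambda)$. Since $G_j$ is nondecreasing and $\Lambda$-Lipschitz, part (a) bounds the same difference above by $\Lambda\max(c,0)\theta_0+C\delta$. For large $q$, this forces $c\ge1/(4\Lambda^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

Monotonicity and Assumption~\ref{as:strength} imply that, for every real $t$ and every $e<1/\Lambda$,
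\begin{equation}\label{eq:invert}
|G_j(t)-G_j(D_{jm})|\le e\quad\Longrightarrow\quad|t-D_{jm}|\le\Lambda e .
\end{equation}
The entries of $B^\circ$ and $\widetilde B^\circ$ are bounded by $\Lambda^2$, so we may assume that $q$ is large. Use the signs of $\Cov(Y_j,Y_k)$. These signs, and hence $H_j$, are the same in both models. By Theorem~\ref{thm:tilt}(b), $\theta_m=D_{jm}/c$ satisfies $|\theta_m|\le4\Lambda^3$. Part (a), applied to each model, gives
\[
\widetilde G_j(\tilde c\theta_m)=H_j(\theta_m)+O(\delta)=G_j(D_{jm})+O(\delta)=\widetilde G_j(\widetilde D_{jm})+O(\delta).
\]
By \eqref{eq:invert}, $\widetilde D_{jm}=(\tilde c/c)D_{jm}+O(\delta)$, and \eqref{eq:ratio} proves the first claim. The second follows from $A^\circ-\widetilde A^\circ=(I-\widetilde A^\circ)(B^\circ-\widetilde B^\circ)(I-A^\circ)$. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

All constants in this proof are absolute.

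\emph{Step 1: two versions of one gene and its panel.} Let $\omega_k,\zeta_k$, $k\le q$, be independent random signs, and put $a=\sqrt{2/3}$. Define
\[
\xi_k=\omega_k,\qquad\tilde\xi_k=a\omega_k+a\zeta_k1\{\omega_k=1\}.
\]
The variable $\tilde\xi_k$ takes the values $-a,0,2a$ with probabilities $\frac12,\frac14,\frac14$. Its first three moments are $0$, $1$ and $a$.

In the first version, the panel has latent values $\xi_k$ and the gene has value $V=\delta\sum_k\xi_k$. In the second, these are $\tilde\xi_k$ and $\widetilde V=\delta\sum_k\tilde\xi_k$. Every panel link is a fixed smooth function equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[0,\infty)$. Thus $Y_k=1\{\omega_k=1\}$ in both versions.

In the second version, give the gene the link $\Phi$. In the first, give it the link
\[
g(x)=\E[\Phi(\widetilde V)\mid V=x]=\E\,\Phi\Big(ax+a\delta\sum_{k\le q(1+\delta x)/2}\zeta_k\Big)
\]
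on the support of $V$, extended linearly between support points and constantly outside. The conditional law of $\widetilde V$ given $\omega$ depends only on $V$. So the two versions give exactly the same joint law to the $q+1$ calls.

Flipping one $\omega_k$ from $-1$ to $1$ increases $V$ by $2\delta$, and increases $\widetilde V$ by $a\delta$ or $3a\delta$. Hence $g$ is nondecreasing and $1$-Lipschitz. The random term in its definition has variance at most $2/3$. On any fixed compact interval, the slope of $g$ is therefore bounded below uniformly in large $q$. It follows that each panel call has covariance at least a constant times $\delta$ with the call of the gene. It also follows that both response curves have slopes bounded below on $[-4,4]$.

\emph{Step 2: the response curves.} Write $\Phi_v(y)=\E\Phi(y+\sqrt vN)$, so that $\partial_v\Phi_v=\Phi_v''/2$. We use Lindeberg's replacement argument, expanding to fourth order. Replacing a random sign with coefficient $O(\delta)$ by a standard normal variable costs $O(\delta^4)$, because three moments agree. At support points, therefore, $g(x)=\Phi_{(1+\delta x)/3}(ax)+O(\delta^2)$. Expanding in the variance gives
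\[
g(x)=\Phi_{1/3}(ax)+\frac{\delta x}6\,\Phi_{1/3}''(ax)+O\{\delta^2(1+x^2)\}.
\]
This holds for all real $x$. Indeed, linear interpolation costs $O(\delta^2)$, and outside the range of $V$ we have $\delta^2x^2\ge1$. Now replace $V$ by $N$ in the same way and integrate by parts. Uniformly for bounded $t$,
\[
G(t):=\E g(V+t)=\Phi_1(at)+\frac\delta6\{t\,\Phi_1''(at)+a\,\Phi_1'''(at)\}+O(\delta^2).
\]
In the second version, each of the $q$ replacements contributes a third-moment term $(a\delta^3/6)\{\Phi_1'''(y)+O(\delta)\}$. Hence
\[
\widetilde G(y):=\E\Phi(\widetilde V+y)=\Phi_1(y)+\frac{a\delta}6\Phi_1'''(y)+O(\delta^2),\qquad\widetilde G'(y)=\Phi_1'(y)+O(\delta).
\]
Since $\Phi_1''(y)=-y\Phi_1'(y)/2$, the function $\varphi=\widetilde G^{-1}\circ G$ satisfies
\[
\varphi(t)=at\,(1-\delta t/12)+O(\delta^2),\qquad\text{so}\qquad\frac{\varphi(2)}{\varphi(1)}=2-\frac\delta6+O(\delta^2).
\]

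\emph{Step 3: the networks.} Give every network gene its own panel of reference genes, and make these $p$ blocks independent in control cells. All blocks use the second version, except for gene 3 in the first model. Let $D$ and $\widetilde D$ equal the identity apart from the upper left blocks
\[
\begin{pmatrix}1&0&0\\2&1&0\\2&1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0&0\\2&1&0\\\varphi(2)&\varphi(1)&\varphi(1)\end{pmatrix}.
\]
Any invertible lower triangular $D$, together with any control law, arises from \eqref{eq:scm}: take $\Gamma=\operatorname{diag}(D)$, $A=I-\Gamma D^{-1}$ and $\varepsilon=(I-A)Z$. By Step 1, both models satisfy all the conditions for an absolute $\Lambda_0$ and $R=4$, and their control calls have the same law. In each perturbed environment the network calls are independent, and their means agree because $G(t)=\widetilde G(\varphi(t))$.

Finally, $A^\circ_{31}=B^\circ_{31}-B^\circ_{32}B^\circ_{21}$. This equals $0$ in the first model and $-\delta/6+O(\delta^2)$ in the second. \qed

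\subsection{Proof of Lemma~\ref{lem:curve}}

\emph{Signs.} Fix $j$. Let $\kappa=\Cov(Y_\cP,Y_j)$, and let $\widehat\kappa$ be its estimate in Step 1. Up to a positive factor, which does not affect signs, $\widehat\kappa$ is the average of $Y_j(Y_\cP-\E Y_\cP)$ minus $\bar Y_j(\bar Y_\cP-\E Y_\cP)$. By \eqref{eq:subg} and $|Y_j|\le1$, both vector averages have sub-Gaussian summands. A union bound over a $\frac12$-net of the unit sphere, of size at most $5^q$, gives
\[
\|\widehat\kappa-\kappa\|_2\le C\sqrt{(q+\log p)/n_0}\le1/(4\Lambda)
\]
with probability at least $1-p^{-3}$. On this event, with the signs held fixed,
\[
\Cov(S,Y_j)=\delta\sum_ks_k\kappa_k\ge\delta\|\kappa\|_1-2\delta\|\widehat\kappa-\kappa\|_1\ge1/(2\Lambda).
\]
Theorem~\ref{thm:tilt}(b) gives the bound on $c_j$.

\emph{Curves.} Condition on the first half of the controls. Centering $S$ does not change any ratio, so assume $\E S=0$. Put $\nu_1(\theta)=\E Y_je^{\theta S}$ and $\nu_0(\theta)=\E e^{\theta S}\ge1$. Let $\widehat\nu_1,\widehat\nu_0$ be the corresponding averages over a block of $n_b$ cells. Since $0\le\widehat\nu_1/\widehat\nu_0\le1$,
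\[
|\widehat\nu_1/\widehat\nu_0-H_j|\le|\widehat\nu_1-\nu_1|+|\widehat\nu_0-\nu_0| .
\]
For $l=0,1$, \eqref{eq:subg} gives
\[
\E\sup_{|\theta|\le T}|\widehat\nu_l-\nu_l|\le\E|\widehat\nu_l(0)-\nu_l(0)|+\int_{-T}^T\E|\widehat\nu_l'-\nu_l'|\,d\theta\le\frac{Ce^{CT^2}}{\sqrt{n_b}} .
\]
Here $n_b\ge n_0/(C\log p)$. By Markov's inequality, each block has uniform error at most $Ce^{CT^2}\sqrt{\log p/n_0}$ with probability at least $3/4$. There are at least $24\log p$ blocks. By Hoeffding's inequality, more than half of them obey this bound with probability at least $1-p^{-3}$, and then so does their pointwise median. Theorem~\ref{thm:tilt}(a) adds an error of at most $Ce^{CT^2}\delta$.

\emph{Detection rates.} Each $\bar Y_j^{(m)}$ is within $\sqrt{3\log p/n}$ of its mean with probability at least $1-2p^{-6}$. Summing over all genes and environments, the total failure probability is at most $2p^{-2}+2p^{-4}\le1/p$. \qed

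\subsection{Proof of Theorem~\ref{thm:est}}

Work on the event of Lemma~\ref{lem:curve}. The point $D_{jm}/c_j$ lies in $[-T,T]$, and the objective of Step 3 is at most $Cr_n$ there. Hence $|G_j(c_j\widehat\theta_{jm})-G_j(D_{jm})|\le Cr_n$. For $C_0$ large, \eqref{eq:invert} gives $|c_j\widehat\theta_{jm}-D_{jm}|\le Cr_n\le1/(2\Lambda)$. By \eqref{eq:ratio}, $\|\widehat B-B^\circ\|_{\max}\le C_1r_n$.

The rest is the argument of \citet{clime}. Put $\Omega=I-A^\circ$. Then $\|\Omega\widehat B-I\|_{\max}\le RC_1r_n=\lambda$. Each row of $\Omega$ is thus feasible in Step 4, and so $\|\widehat\Omega\|_{L_\infty}\le R$. It follows that $\|\widehat\Omega B^\circ-I\|_{\max}\le2\lambda$ and
\[
\|\widehat A-A^\circ\|_{\max}=\|(\widehat\Omega B^\circ-I)\Omega\|_{\max}\le2\lambda R=\tau .
\]
Thresholding at $\tau$ removes every zero entry of $A^\circ$ and keeps every entry larger than $2\tau$ in absolute value. \qed

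\subsection{Proof of Theorem~\ref{thm:lower}}

Under one of the two models of Proposition~\ref{prop:floor}, any estimator errs by at least $\delta/14$ with probability at least $1/2$.

For the other term, use the second version of that construction for every block. Consider the $p$ models $D=I$ and $D=I+he_le_1^\top$, $l=2,\ldots,p$, where $h=c'\sqrt{\log p/n}\le1$. They share their links and control law, and they satisfy the assumptions. Their matrices $A^\circ=D-I$ are at mutual distance $h$. Each differs from the first only in the detection rate of one gene in environment 1, so its Kullback--Leibler divergence from the first is at most an absolute constant $C'$ times $nh^2$. By Fano's inequality, under one of these models the error is at least $h/2$ with probability at least
\[
1-\frac{C'nh^2+\log2}{\log p}.
\]
For $p\ge3$ and small $c'$, this is at least $1/4$. Taking the larger of the two bounds proves the theorem. \qed

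\subsection{Proof of Theorem~\ref{thm:gauss}}

We need a standard stability bound for the backward heat equation, and include its proof.

\begin{lemma}\label{lem:heat}
There is $\alpha_0\in(0,1)$, depending only on $\Lambda$, with the following property. If $h:\mathbb R\to[-1,1]$ satisfies $|Q_h(t,1)|\le e$ for $|t|\le L$, then $\sup_\Theta|Q_h|\le C\{e+\exp(-L^2/(8\Lambda))\}^{\alpha_0}$.
\end{lemma}

\begin{proof}
Let $s=2\Lambda$, and let $h_r$ be the coefficients of $h$ in the orthonormal Hermite basis for $\mathcal N(0,s)$. For $0<v<s$, Mehler's formula gives
\[
\mathcal E(v):=\E\,Q_h(\sqrt{s-v}\,N,v)^2=\sum_rh_r^2(1-v/s)^r .
\]
The hypothesis gives $\mathcal E(1)\le e^2+2\exp(-L^2/(4\Lambda))$. Put $v_0=1/(2\Lambda)$, and define $\alpha_0$ by $1-v_0/s=(1-1/s)^{\alpha_0}$. Since $\sum_rh_r^2\le1$, H\"older's inequality gives $\mathcal E(v_0)\le\mathcal E(1)^{\alpha_0}$.

For $(t,v)\in\Theta$, the value $Q_h(t,v)$ is the average of $Q_h(\cdot,v_0)$ under $\mathcal N(t,v-v_0)$. This law has density at most $C$ with respect to $\mathcal N(0,s-v_0)$. Hence $|Q_h(t,v)|\le C\mathcal E(v_0)^{1/2}$.
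\end{proof}

Choose $c_0$ so small that the factor $e^{CT^2}$ in Lemma~\ref{lem:curve} is at most $r_n^{-1/2}$. For $C_0$ large, $T\in[1,\sqrt q]$. The proof of that lemma does not use the form of the interventions, and its last two parts apply to either call. So with probability at least $1-2/p$, for every $j$, the true values $(g_j,c_j,(D_{jm},v_{jm})_m)$ are feasible in \eqref{eq:fit}, with objective at most $Cr_n^{1/2}$. The fitted values then satisfy a bound of the same order.

Suppose that $\beta=c_j/\tilde c\le1$. Define $g^\beta(z)=\E g_j(\beta z+\sqrt{1-\beta^2}N)$, so that
\[
Q_{g^\beta}(t,v)=Q_{g_j}\big(\beta t,\,1+\beta^2(v-1)\big).
\]
Each coordinate of $\tilde g-g^\beta$ satisfies the hypothesis of Lemma~\ref{lem:heat} with $e=Cr_n^{1/2}$ and $L=T/(4\Lambda^2)$. Hence $\sup_\Theta\|Q_{\tilde g}-Q_{g^\beta}\|_{\max}\le Cr_n^\alpha$ for some $\alpha\in(0,1/2]$ depending only on $\Lambda$. Combining this with the second term of \eqref{eq:fit},
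\[
\big\|Q_{g_j}\big(\beta\tilde t_m,\,1+\beta^2(\tilde v_m-1)\big)-Q_{g_j}(D_{jm},v_{jm})\big\|_{\max}\le Cr_n^\alpha .
\]
Both arguments lie in $\Theta$, so \eqref{eq:oracle} gives $|D_{jm}-\beta\tilde t_m|\le Cr_n^\alpha$. This is the only use of the constant in \eqref{eq:oracle}, and changing that constant only rescales $C_2$. Now \eqref{eq:ratio} bounds $|\widehat B_{jm}-B^\circ_{jm}|$.

If $c_j>\tilde c$, exchange the true and fitted values, which obey the same constraints. The claims about $\widehat A$ and $\widehat{\mathcal G}$ follow as in the proof of Theorem~\ref{thm:est}. \qed

\subsection{Proof of Proposition~\ref{prop:panel}}

By Hoeffding's inequality, all entries of $\widehat\Sigma-\Cov(Y)$ are at most $1/(4\Lambda q)$ in absolute value with probability at least $1-1/\bar p$. On this event, both test statistics are within $1/(4\Lambda)$ of their population values, for every $j$ and every set of size $q$. A valid panel is then accepted, by \eqref{eq:subg} and Assumption~\ref{as:panel}(iii).

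Conversely, an accepted set satisfies (iii) with $4\Lambda$ in place of $\Lambda$, and $\|\Cov(Y_\cP)\|_2\le C_3+1$. Write the centered latent vector as a linear image of a standard Gaussian vector $\xi$. Let $b^\top$ be the row for gene $j$, let $M$ consist of the rows for $\cP$, and take $U=\E Z_j$. Then $\|b\|_2\le\Lambda$. With $\Delta=\operatorname{diag}(\E g_k'(Z_k))_{k\in\cP}$, Gaussian integration by parts gives $\Cov(Y_\cP,\xi)=\Delta M$. Bessel's inequality yields $\Delta MM^\top\Delta\preceq\Cov(Y_\cP)$. Thus $\|M\|_2^2\le\Lambda^2(C_3+1)$, which proves (i). Part (ii) holds by hypothesis. \qed

\end{document}
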